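# SHARP CONDITIONS FOR THE DETECTION OF STAGNATION IN THE TWO-DIMENSIONAL NELDER-MEAD ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelley's sufficient decrease test certifies that the limit of a Nelder-Mead iteration is a critical point, provided that the size $\sigma$ and condition number $\kappa$ of the simplices satisfy $\sigma\kappa\to0$. We determine how far this proviso can be relaxed for two variables, the standard coefficients, and convergent iterations without shrink steps. For every integer $r\ge1$ we construct a $C^{r,1}$ objective on which the iteration passes the test at every step, keeps $\sigma^r\kappa$ bounded, and converges to a noncritical point. We then prove that this cannot happen if $\sigma^r\kappa\to0$. For $C^\infty$ objectives, any polynomial bound on $\kappa$ in terms of $1/\sigma$ suffices and no superpolynomial bound does. For real analytic objectives no bound is needed. The convergence proofs use the 2-adic arithmetic of the Nelder-Mead steps.

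**Key words.** Nelder-Mead algorithm, sufficient decrease, stagnation, simplex gradient, unit equation

**AMS subject classifications.** 65K05, 90C56, 11D61

## 1. Introduction

We consider the Nelder-Mead algorithm [8] for the minimization of $f:R^2\to R$. Its state is a triangle whose vertices $z_1,z_2,z_3$ have values $f_1\le f_2\le f_3$. Let

$$z(\delta)=(1+\delta)\frac{z_1+z_2}{2}-\delta z_3,\qquad f_r=f(z(1)).$$

The standard coefficients $\delta=1,2,\frac12,-\frac12$ give reflection, expansion, outside contraction, and inside contraction. We use the formulation of [5].

**ALGORITHM 1.1** (one step).

1. If $f_r<f_1$, accept $z(2)$ if $f(z(2))<f_r$, and accept $z(1)$ otherwise.
2. If $f_1\le f_r<f_2$, accept $z(1)$.
3. If $f_2\le f_r<f_3$, accept $z(\frac12)$ if its value is at most $f_r$.
4. If $f_r\ge f_3$, accept $z(-\frac12)$ if its value is less than $f_3$.
5. Replace $z_3$ by the accepted point, or shrink toward $z_1$ if there is none. Sort the vertices.

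McKinnon [7] showed that the triangles can converge to a noncritical point. To detect this, Kelley [3] proposed the test

$$\underline f^{k+1}-\underline f^k<-\Phi(\|D^kf\|).\tag{1.1}$$

Here $\underline f^k$ is the mean of the vertex values of the $k$th triangle $S^k$, and the simplex gradient $D^kf$ is the gradient of their affine interpolant. The function $\Phi$ is strictly increasing with $\Phi(0)=0$, the main choice being $\Phi(t)=\alpha t^2$.

Let $\sigma_k$ and $\kappa_k$ be the size and condition number of $S^k$. By [3, Theorem 3.1], if $\nabla f$ is Lipschitz continuous, (1.1) holds for large $k$, and

$$\sigma_k\kappa_k\to0,\tag{1.2}$$

then all accumulation points are critical. The algorithm does nothing to enforce (1.2), and the theorem is sometimes summarized without it, as in [1]. McKinnon's examples do not show that (1.2) is needed, since the test detects them.

In this paper we find the sharp replacement for (1.2) in the plane. Suppose that the triangles converge to a point, no shrink steps occur, and Kelley's test is always passed. We prove the following.

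| Class of $f$ | The limit is critical if | The limit can be noncritical with |
|---|---|---|
| $C^{r,1}$, $r=1,2,\dots$ | $\sigma_k^r\kappa_k\to0$ | $\sigma_k^r\kappa_k$ bounded |
| $C^\infty$ | $\kappa_k=O(\sigma_k^{-p})$ for some $p$ | any prescribed superpolynomial bound on $\kappa_k$ |
| real analytic | always | (impossible) |

The sufficiency for $r=1$ is Kelley's theorem. Thus his hypothesis is sharp in his smoothness class, and each further derivative allows exactly one more power of $\sigma_k$.

The closest work besides [3] and [7] is that of Lagarias, Poonen, and Wright [4]. They prove convergence in the plane, with expansions disabled, for $C^2$ functions with positive definite Hessian and bounded level sets. We borrow their idea of rescaling flat triangles near a noncritical point. In their setting the rescaled level curve is a parabola, while in ours polynomials of any degree appear. Products of step matrices were studied in [5] and by Galántai [2]. As in [7], our examples prescribe the triangles first and fit the objective afterward. Tseng [10] obtains convergence by a different route, modifying the algorithm to control the geometry.

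In § 2 we fix notation. In § 3 we construct the examples and use them to show that the noise condition in [3, Theorem 3.2] is also sharp. In § 4 we prove the matching convergence theorem. We do not claim that the examples are convex, and we do not treat higher dimensions.

## 2. Notation

Points are row vectors, gradients are columns, and $\|\cdot\|$ is the $l^2$ norm. Let $V_k$ have rows $z_2-z_1$ and $z_3-z_1$, taken from $S^k$. Then $\sigma_k$ is the larger of the two row norms and $\kappa_k$ is the condition number of $V_k$. We write $a\asymp b$ if $a/b$ lies between two positive constants. With $\theta_k=\operatorname{area}(S^k)/\sigma_k$ we have

$$\kappa_k=\|V_k\|^2/|\det V_k|\asymp\sigma_k/\theta_k.$$

A function is $C^{r,1}$ if its derivatives of order $r$ are locally Lipschitz continuous.

**ASSUMPTION 2.1.** *The triangles $S^k$, $k\ge0$, are generated by Algorithm 1.1 from a nondegenerate $S^0$, without shrink steps. They lie in a bounded set, and $\sigma_k\to0$.*

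A *chain* is an infinite sequence of nondegenerate ordered triangles, each obtained from its predecessor by replacing $z_3$ by $z(\delta)$ for a standard $\delta$ and reordering, in which no discarded vertex reappears. Under Assumption 2.1 the $S^k$ form a chain, because $f_3$ never increases and every accepted value is less than the current $f_3$.

**LEMMA 2.2.** *Let $f$ be continuous, let Assumption 2.1 hold, and let (1.1) hold for all large $k$. Then $D^kf\to0$ and*

$$\liminf_{t\downarrow0}\Phi(t)/t=0.\tag{2.1}$$

*Proof.* The sequence $\underline f^k$ is decreasing and bounded, so (1.1) gives $D^kf\to0$. Comparing the discarded and accepted vertices with a retained one, we find

$$\Phi(\|D^kf\|)<\underline f^k-\underline f^{k+1}\le\sigma_k\|D^kf\|+\sigma_{k+1}\|D^{k+1}f\|.$$

If (2.1) failed, then $\|D^{k+1}f\|>\|D^kf\|$ for all large $k$, which is impossible. ∎

## 3. Undetected Stagnation

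Our examples apply to every $\Phi$ that is not excluded by Lemma 2.2.

**THEOREM 3.1.** *Let $\Phi$ satisfy (2.1). There are an objective*

$$f(x,y)=x^2+(y-\psi(x))^2\tag{3.1}$$

*and an initial triangle such that Assumption 2.1 holds, (1.1) holds for every $k\ge0$, and the triangles converge to a point where $\nabla f\ne0$. Either of the following can be arranged.*

(a) *For a given integer $r\ge1$, $f\in C^{r,1}$ and $\sigma_k^r\kappa_k\asymp1$.*

(b) *For a given function $K$ with $\lim_{t\downarrow0}t^pK(t)=\infty$ for every $p$, $f\in C^\infty$ and $\kappa_k\le K(\sigma_k)$ for all large $k$.*

A function of the form (3.1) has bounded level sets and exactly one critical point, its global minimizer. The construction involves no ties, so it does not depend on the sorting rule.

### 3.1. The Triangles

Every step in this subsection replaces the leftmost vertex by reflection, expansion, or outside contraction. The *trial points* of a step are $z(1)$ and $z(2)$ in the first two cases, and $z(1)$ and $z(\frac12)$ in the third. We also count the three initial vertices as trial points of step 0.

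**LEMMA 3.2.** *Let $h:[0,\infty)\to R$ be nondecreasing with Lipschitz constant $3/8$, with $h(0)=0$ and $h(w)\ge\sqrt w$ for large $w$. There is a sequence of such steps whose triangles converge to the origin and have the following properties, where $w_k=-\log\operatorname{area}(S^k)$. The constants are positive and independent of $h$.*

(i) *$\sigma_k\asymp e^{-h(w_k)}$, and $w_j-w_k\ge c(j-k)-C$ for $j\ge k$.*

(ii) *The trial points of step $k$ satisfy $|y|\le C\theta_k$.*

(iii) *Any two trial points, of steps $k$ and $j$, have abscissae at least $c(\sigma_k+\sigma_j)$ apart.*

(iv) *The vertex accepted at step $k$ lies to the right of the middle vertex of $S^k$. All trial points of step $k$ lie strictly to the left of $S^{k+22}$.*

*Proof.* **Two blocks of steps.** Let $S^k$ have abscissae $\xi_k<\xi_k+a<\xi_k+a+b$ and width $W_k=a+b$. The abscissa of $z(\delta)$ is

$$\xi_k+(1+\delta)(a+b/2).\tag{3.2}$$

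A reflection interchanges the gaps $a$ and $b$. Let $\ell\le L$ be the two gaps and put $t=\ell/L$. We use three *special steps*.

| Step | Type | Requirement | New $(\ell,L)$ |
|---|---|---|---|
| $E$ | expansion with $a=L$ | none | $(\ell,\ 2L+\ell/2)$ |
| $C$ | contraction with $a=\ell$ | $t<1/2$ | $(L/4-\ell/2,\ 3L/4+\ell/2)$ |
| $C'$ | contraction with $a=L$ | $t<2/5$ | $(\ell,\ L/2-\ell/4)$ |

Each special step is preceded by 24 or 25 reflections, whichever puts the gaps in the required order. Block $A$ has the special steps $C,C,E$, and block $B$ has $C,C,C',C$.

Let the initial ratio lie in $I=[0,\frac14]$. The ratio is then at most $\frac13$ after $C$, at most $\frac5{23}$ after $C,C$, and at most $\frac{20}{41}$ after $C,C,C'$. So the requirements are met, and the blocks act as follows.

| Block | New ratio | Factor in $L$ | Factor in area |
|---|---|---|---|
| $A$ | $A(t)=\dfrac{2+12t}{45+14t}$ | $\dfrac{45+14t}{32}>1$ | $\dfrac12$ |
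| $B$ | $B(t)=\dfrac{13-50t}{71+42t}$ | $\dfrac{71+42t}{256}<\dfrac13$ | $\dfrac1{16}$ |

Both maps send $I$ into its interior. They are contractions, since $|A'|\le512/45^2$ and $|B'|\le4096/71^2$. Their fixed points

$$t_A=\frac{\sqrt{1201}-33}{28},\qquad t_B=\frac{5\sqrt{673}-121}{84}$$

are irrational. Every sequence of blocks satisfies the second half of (i).

**Separation of distant steps.** By (3.2), the two points evaluated at step $k$ lie to the right of the middle vertex and have abscissae in $[\xi_k+\frac34W_k,\ \xi_k+3W_k]$. Hence $\xi_{k+2}\ge\xi_k+\frac34W_k$. Any 22 consecutive steps include at most one special step, which changes the width by at most a factor of two. Therefore $\xi_{k+22}>\xi_k+4W_k$.

This proves (iv). It also shows that trial points of steps $k$ and $j\ge k+22$ have abscissae at least $W_k+\frac34W_j$ apart.

**Separation of nearby steps.** We first show that the trial points of 22 consecutive steps are distinct points of the plane. Let a triangle have vertices $o,\ o+u,\ o+u+v$ from left to right. A run of reflections through this triangle has the trial points

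$$o+2u+v,\quad o+3u+\tfrac32v,\quad o+2u+2v,\quad o+\tfrac52u+3v,\tag{3.3}$$

translated by integer multiples of $u+v$. Negative multiples belong to earlier steps and include the three vertices. The four families lie on distinct parallel lines, so these points are distinct.

Now let a special step be applied to the triangle, and use affine coordinates in which $o=(0,0)$, $u=(1,0)$, and $v=(0,1)$. The special step evaluates $(2,1)$ and either $(3,\frac32)$ or $(\frac32,\frac34)$, and these points are new. Among all points evaluated so far, those with second coordinate greater than 1 are $(\frac32,2)$ and, in case $E$ only, $(3,\frac32)$. By (3.3), the subsequent reflections evaluate the following points.

| Step | Points | Plus nonnegative integer multiples of |
|---|---|---|
| $E$ | $(3,\frac52),\ (4,\frac{15}4),\ (5,3),\ (7,4)$ | $(2,\frac32)$ |
| $C$ | $(\frac32,\frac74),\ (\frac74,\frac{21}8),\ (1,2),\ (\frac34,\frac{21}8)$ | $(0,1)$ |
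| $C'$ | $(\frac32,\frac74),\ (\frac74,\frac{21}8),\ (2,\frac32),\ (\frac52,\frac74)$ | $(\frac12,\frac34)$ |

None of these has occurred before.

Let $k\le j<k+22$, and let $L$ and $t$ refer to the start of the block containing step $k$. The difference of two trial points of steps $k$ and $j$ is a nonzero rational combination of two edges of the first triangle of that block. So their abscissae differ by $L(c_1t+c_2)$, where $(c_1,c_2)\ne(0,0)$ belongs to a finite set of rational pairs that is independent of the order of the blocks.

Consequently there is a finite set $\mathcal Q$ of rationals with this property: if the ratios at the starts of the blocks stay a fixed distance from $\mathcal Q$, then (iii) holds with $W$ in place of $\sigma$.

The set

$$\mathcal O=\{A^i(t_B):i\ge0\}\cup\{B^i(t_A):i\ge0\}$$

contains its limit points $t_A$ and $t_B$, and so is a compact set of irrationals. Choose $\varepsilon>0$ with $\operatorname{dist}(\mathcal O,\mathcal Q)\ge2\varepsilon$, and then $n$ such that $A^n(I)$ and $B^n(I)$ are shorter than $\varepsilon$.

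Start with $t=t_A$, $L=1$, and area 1, and apply the blocks in *batches* of $n$ equal blocks. Each batch starts within $\varepsilon$ of $t_A$ or $t_B$. Since $A$ and $B$ are contractions, each block starts within $\varepsilon$ of $\mathcal O$. The separation therefore holds for every order of the batches.

**Control of the size.** Consider the quantity $e=-\log L-h(w)$, which is initially zero. A batch of $A$ decreases $e$. A batch of $B$ increases it, because $\log3>\frac38\log16$. The changes during a batch are bounded. We use $A$ if $e>0$ and $B$ otherwise. Then $e$ remains bounded, and $W_k\asymp e^{-h(w_k)}$. In particular $\sum W_k<\infty$, so the abscissae converge.

**The ordinates.** By the separation, both gaps of $S^k$ are comparable to $W_k$. The slopes of its edges therefore differ by $O(e^{-w_k}/W_k^2)$. The Lipschitz bound on $h$ and the growth of $w_k$ give

$$\sum_{j\ge k}e^{-w_j}/W_j^i=O(e^{-w_k}/W_k^i),\qquad i=1,2.$$

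Consecutive triangles share an edge, so the slopes converge. Apply a shear $y\mapsto y-cx$ that makes their limit zero. This preserves abscissae, areas, and steps.

The slopes in $S^k$ are now $O(e^{-w_k}/W_k^2)=O(1)$. Thus $\sigma_k\asymp W_k$, and $S^k$ has vertical extent $O(\theta_k)$. Summing again, the ordinates converge with error $O(\theta_k)$. We translate the limit to the origin. ∎

### 3.2. The Objective

*Proof of Theorem 3.1.* For (a), apply Lemma 3.2 with $h(w)=w/(r+2)$. Then $\theta_k\asymp\sigma_k^{r+1}$ and $\kappa_k\asymp\sigma_k^{-r}$.

For (b), let $h$ have slope $1/j$ on $[b_j,b_{j+1}]$, where $0=b_3<b_4<\cdots$ and $b_j\ge j^2$ for $j\ge4$. On that interval $h(w)\ge w/j$, so $h(w)\ge\sqrt w$ for $w\ge b_4$. Since $h(w)/w\to0$, we have $\theta_k=O(\sigma_k^p)$ for every $p$. If $w_k\in[b_j,b_{j+1}]$, then

$$\kappa_k\le Ce^{w_k}\le C_j\sigma_k^{-j},\qquad\sigma_k\le Ce^{-b_j/j},$$

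with constants independent of $h$. Taking each $b_j$, $j\ge4$, large enough gives $\kappa_k\le K(\sigma_k)$ for large $k$.

Next we assign a value $v(z)$ to each trial point. By (2.1) we can choose numbers $0<\epsilon_k\le\theta_k$ with $\epsilon_{k+1}\le\epsilon_k/2$ and

$$\Phi\big(\sqrt2\,\|V_k^{-1}\|\,\epsilon_k\big)<\epsilon_k/6.\tag{3.4}$$

By (iv), every vertex is eventually discarded, in order of increasing abscissa. Give the vertex discarded at step $k$ the value $\epsilon_k$. In each triangle the values then decrease from left to right. A vertex created by reflection or expansion is the new rightmost vertex, and hence the best.

At a reflection or contraction, give the rejected trial point a value in $(\epsilon_{k+1},\epsilon_k)$. At an expansion, give it a value strictly between those of the new and old best vertices.

If $f-v$ is constant on the trial points, Algorithm 1.1 takes exactly the prescribed steps. At step $k$ the mean value drops by at least $\epsilon_k/6$, while $\|D^kf\|\le\sqrt2\|V_k^{-1}\|\epsilon_k$. So (3.4) implies (1.1).

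It remains to interpolate. Let $\chi\ge0$ be a $C^\infty$ function supported in $[-\frac12,\frac12]$ with $\chi(0)=1$. For data $d$ on the trial points put

$$\Psi[d](x)=\sum_zd(z)\,\chi\!\left(\frac{x-x(z)}{c\,\sigma_{k(z)}}\right),$$

where $k(z)$ is the step of $z$ and $c$ is the constant in (iii). The supports are disjoint and do not contain 0.

If $d(z)=O(\theta_{k(z)})$, the $i$th derivative of a term from step $k$ is $O(\theta_k\sigma_k^{-i})$. In case (a) this tends to zero for $i\le r$ and is bounded for $i=r+1$, so $\Psi[d]\in C^{r,1}$. In case (b) it tends to zero for all $i$, so $\Psi[d]\in C^\infty$.

Choose $H>0$ so that all trial abscissae lie in $[-H/2,H/2]$, and let $\psi_0\in C^\infty(R)$ equal $\sqrt{H^2-x^2}$ on this interval. For a trial point $z=(x,y)$ set

$$d(z)=y+\sqrt{H^2-x^2}-\sqrt{H^2-x^2+v(z)}.$$

This is $O(\theta_{k(z)})$ by (ii), since $0<v(z)\le\epsilon_{k(z)}$. With $\psi=\Psi[d]-\psi_0$, the function (3.1) equals $H^2+v$ on the trial points, and $\partial_yf(0,0)=2H\ne0$. ∎

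No other test based on the same evaluations can distinguish these failures from successes.

**COROLLARY 3.3.** *For each example above there is a function $g$ in the same smoothness class that agrees with $f$ at every evaluated point and has the limit of the iteration as its unique global minimizer.*

*Proof.* Let $p\ge0$ be a $C^\infty$ function whose zero set is the closed set consisting of 0 and the trial abscissae. Let $y(\cdot)$ denote the ordinates of the trial points, and take

$$g(x,y)=H^2+\big(y-\Psi[y(\cdot)](x)\big)^2+\Psi[v](x)+p(x).\qquad∎$$

For a perturbed objective $f=g+\phi$, [3, Theorem 3.2] yields critical points of $g$ if, in addition to (1.1) and (1.2), $\kappa_k\|\phi\|_{S^k}/\sigma_k\to0$. Here $\|\phi\|_S$ is the $L^\infty$ norm on $S$. This extra hypothesis cannot be weakened to boundedness.

**COROLLARY 3.4.** *Let $\Phi$ satisfy (2.1) and let $g=x^2+(y+1)^2$. There are a bounded $\phi\in C^1$ and an iteration for $f=g+\phi$ that satisfies Assumption 2.1, (1.1) for all $k$, and (1.2), keeps $\kappa_k\|\phi\|_{S^k}/\sigma_k$ bounded, and converges to the origin, where $\nabla g\ne0$.*

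*Proof.* Take $h(w)=3w/8$, so that $\theta_k\asymp\sigma_k^{5/3}$ and $\sigma_k\kappa_k\asymp\sigma_k^{1/3}$. The trial points of step $k$ have $|x|=O(\sigma_k)$, by summation of (i). Hence $d(z)=1+v(z)-g(z)$ is $O(\theta_{k(z)})$. Put $\phi(x,y)=\Psi[d](x)$. By (iii) and (iv), only terms from steps $j>k-22$ can be nonzero on $S^k$. Thus $\|\phi\|_{S^k}=O(\theta_k)=O(\sigma_k/\kappa_k)$. ∎

## 4. Convergence Results

We now show that Theorem 3.1 is optimal.

**THEOREM 4.1.** *Let Assumption 2.1 hold and let $D^kf\to0$, as is the case if (1.1) holds for all large $k$. Assume that either*

(a) *$f\in C^{r,1}$ for an integer $r\ge1$ and $\sigma_k^r\kappa_k\to0$, or*

(b) *$f$ is real analytic on $R^2$.*

*Then some accumulation point of the triangles is critical. If the set $\{f=\lim_k\underline f^k\}$ contains no line segment, then every accumulation point is critical.*

In particular, if the triangles converge, their limit is critical. An analytic function that is constant on a segment is constant on the whole line through it. So for analytic $f$ with bounded level sets, Assumption 2.1 and (1.1) give the full conclusion of Kelley's theorem.

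The idea of the proof is that undetected stagnation would, after rescaling, either put a chain on the graph of a polynomial or single out a rational direction that the steps preserve. We exclude both possibilities by arithmetic.

### 4.1. The Arithmetic of the Steps

The *frame* of an ordered triangle is the matrix $F$ with rows $z_2-z_1$ and $2z_3-z_1-z_2$. Let

$$T(s)=\begin{pmatrix}1&0\\0&s\end{pmatrix},\qquad J=\frac12\begin{pmatrix}1&1\\3&-1\end{pmatrix}.$$

Replacing $z_3$ by $z(\delta)$ multiplies $F$ on the left by $T(-\delta)$. Interchanging $z_1$ and $z_2$ multiplies it by $-T(-1)$, and interchanging $z_2$ and $z_3$ multiplies it by $J$.

Let $\Gamma\subset GL_2(\mathbb Z[\frac12])$ be the group generated by $-I$, $J$, $T(-1)$, and $T(2)$. Along a chain, $F_{k+1}=M_kF_k$ with $M_k$ in a fixed finite subset of $\Gamma$. We fix an extension to $\mathbb C$ of the 2-adic absolute value, normalized by $|2|_2=\frac12$.

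**LEMMA 4.2.** *Every element of $\Gamma$ has finite order, or has eigenvalues $\pm1$ and $\pm2^n$ with $n\ne0$, or has eigenvalues with $|\lambda|_2=2^{-a}$ and $|\mu|_2=2^b$ for positive integers $a,b$. In particular, it is diagonalizable over $\mathbb C$, and at most one of its eigenvalues has 2-adic absolute value greater than 1.*

Reducing a matrix product modulo a prime, as we do here, is a classical way to exclude relations. Compare [9] for chains of regular tetrahedra.

*Proof.* We have $J^2=I$ and $(JT(-1))^3=-I$, and hence $JT(-1)J=-T(-1)JT(-1)$. Among all expressions for conjugates of the given element, take one with the least number $l$ of factors $J$. If $l=0$ the claim is clear. Otherwise, after a cyclic permutation, the expression is

$$M=\pm JT(s_1)\cdots JT(s_l),\qquad s_i=\pm2^{n_i}.$$

If $l=1$ and $n_1=0$, then $M$ has finite order. If $l\ge2$, the relations above and minimality force every $n_i\ne0$. So assume that all $n_i\ne0$. Modulo 2,

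$$2JT(s_i)\equiv\begin{pmatrix}1&0\\1&0\end{pmatrix}\ \text{ if }n_i>0,\qquad\frac2{s_i}JT(s_i)\equiv\begin{pmatrix}0&1\\0&1\end{pmatrix}\ \text{ if }n_i<0.$$

Any product of these two matrices equals its last factor and has trace 1. Hence

$$|\operatorname{tr}M|_2=\prod_i2\max(1,|s_i|_2)>\max(1,|\det M|_2).$$

The eigenvalues therefore have absolute values $|\operatorname{tr}M|_2>1$ and $|\det M|_2/|\operatorname{tr}M|_2<1$. ∎

We will use the unit theorem of Siegel, Mahler, and Lang [6]: *in a finitely generated subring of $\mathbb C$ there are only finitely many $u$ for which both $u$ and $1-u$ are units.*

**LEMMA 4.3.** *In any affine coordinates $(X,Y)$, the vertices of a chain cannot all lie on the graph $Y=P(X)$ of a polynomial.*

*Proof.* Suppose that they do. Nondegeneracy gives $m=\deg P\ge2$. If the $k$th triangle has abscissae $X_1,X_2,X_3$, then

$$\det F_k=2(X_2-X_1)(X_3-X_1)(X_3-X_2)\,P[X_1,X_2,X_3],\tag{4.1}$$

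where the last factor is the second divided difference.

Consider the ring generated by $\frac12$, $1/\det F_0$, the initial abscissae, and the coefficients of $P$. It contains every factor in (4.1), and $\det F_k=\pm2^n\det F_0$ is a unit. So each factor is a unit. By the unit theorem, $u_k=(X_2-X_1)/(X_3-X_1)$ takes finitely many values.

Let $i(k)$ be the first index with $u_{i(k)}=u_k$. The first column of $F_k$ is a multiple of $(u_k,2-u_k)^T$. Therefore $U_k=F_{i(k)}^{-1}F_k$ belongs to the group $G$ of upper triangular matrices in $F_0^{-1}\Gamma F_0$.

Commutators in $G$ are unipotent, hence trivial by Lemma 4.2. Thus $G$ is a commuting family of diagonalizable matrices with real eigenvalues and common eigenvector $(1,0)^T$. After a change $Y\mapsto Y+cX$, which preserves our hypothesis, $G$ is diagonal.

The homomorphism

$$\operatorname{diag}(\lambda,\mu)\mapsto(\log_2|\lambda|_2,\ \log_2|\mu|_2)$$

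maps $G$ into $\mathbb Z^2$. By Lemma 4.2 its image misses the open positive quadrant, so the image has rank at most one. By the same lemma its kernel contains only matrices $\operatorname{diag}(\pm1,\pm1)$. Hence there are a single $\operatorname{diag}(\lambda,\mu)\in G$ and integers $n_k$ with

$$F_k=F_{i(k)}\operatorname{diag}(\pm\lambda^{n_k},\pm\mu^{n_k}).\tag{4.2}$$

A frame with first row $(d_1,d_2)$ occurs at most $m-1$ times. Indeed, $d_1\ne0$, and $X_1$ must solve the equation $P(X_1+d_1)-P(X_1)=d_2$, which has degree $m-1$. So $\operatorname{diag}(\lambda,\mu)$ has infinite order, and $n_k$ takes each value a bounded number of times.

The increments of $n_k$ are bounded, because $U_{k+1}U_k^{-1}=F_{i(k+1)}^{-1}M_kF_{i(k)}$ ranges over a finite set. Inverting the generator if necessary, we obtain $n_k\to\infty$ and $\max_{j\le k}n_j\ge ck$ for large $k$, with $c>0$.

By Lemma 4.2, in either the ordinary or the 2-adic absolute value, one of $|\lambda|,|\mu|$ exceeds 1 and the other does not. Use that absolute value. By (4.2), one column of $F_k$ is bounded, so the corresponding coordinate is $O(k)$ on the vertices of the first $k$ triangles. The maximum of the other coordinate on these vertices grows exponentially in $k$. This is impossible, since on the graph

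$$|Y|\le C(1+|X|)^m\quad\text{and}\quad|X|\le C(1+|Y|).\qquad∎$$

The values of the coefficients matter here. Let $\lambda=(3-\sqrt5)/2$. With outside contraction coefficient $\lambda^3$, one can keep a vertex at the origin and generate all the points $(\lambda^k,\lambda^{2k})$, which lie on a parabola.

### 4.2. Rescaling

Assume the hypotheses of Theorem 4.1. Case (a) with $r=1$ is [3, Theorem 3.1], so in case (a) we take $r\ge2$. Let $\Omega$ be the compact set of accumulation points. Write the singular value decomposition of the frame as

$$F_k=O_k\begin{pmatrix}\rho_k&0\\0&\tau_k\end{pmatrix}\begin{pmatrix}p_k\\q_k\end{pmatrix},\qquad\rho_k\asymp\sigma_k,\quad\rho_k/\tau_k\asymp\kappa_k,$$

where $\rho_k\ge\tau_k$, the matrix $O_k$ is orthogonal, and $p_k,q_k$ are orthonormal rows.

**LEMMA 4.4.** *There are an integer $m\ge2$, affine functions $a_k$, and polynomials $P_k\in\operatorname{span}\{X^2,\dots,X^m\}$ such that, uniformly for bounded $X$,*

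$$f(z_1^k+\rho_kXp_k)=a_k(X)+P_k(X)+o(\tau_k+\|P_k\|).$$

*Here $\|P_k\|$ is the sum of the absolute values of the coefficients.*

*Proof.* We use the Taylor polynomial of degree $m$. In case (a) take $m=r$. The remainder is $O(\rho_k^{r+1})=o(\tau_k)$.

In case (b), let $g_i(z,p)$ be the $i$th derivative of $t\mapsto f(z+tp)$ at 0. Rings of analytic germs are Noetherian. So near each $(z,p)$ with $z\in\Omega$ and $\|p\|=1$, some $g_{m+1}$ is a combination of $g_2,\dots,g_m$ with analytic coefficients. Differentiating in $z$ along $p$ gives the same statement for every larger $m$. By compactness there is one $m$ such that

$$|g_{m+1}|\le C\sum_{i=2}^m|g_i|$$

for $z$ near $\Omega$ and $\|p\|=1$.

Gronwall's inequality, applied to $(g_2,\dots,g_m)$ along the line, now bounds the remainder by

$$C\rho_k^{m+1}\sum_{i=2}^m|g_i(z_1^k,p_k)|=O(\rho_k\|P_k\|).\qquad∎$$

The difference of two distinct vertices among the first $m-1$ triangles of a chain is $\zeta F_0$ for a nonzero rational row vector $\zeta$. Let $\mathcal K$ be the finite set of all $\zeta$ that arise in this way from any chain.

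**LEMMA 4.5.** *If $\Omega$ contains no critical point, then $\min_{\zeta\in\mathcal K}\|\zeta F_k\|=o(\|F_k\|)$.*

*Proof.* It is enough to show that every subsequence has a further subsequence along which this holds. For each $k$ introduce coordinates $(X,Y)$ by

$$z=z_1^k+\rho_kXp_k+\tau_kYq_k.$$

In these coordinates $S^k$ has frame $O_k$.

By a diagonal argument we may assume that $z_1^k,p_k,q_k,O_k$ converge to $z^*,p,q,O$. We may also assume that, for each $j\ge0$, the type and sorting permutation of step $k+j$ are eventually constant. The rescaled triangles $S^{k+j}$ then converge to nondegenerate triangles $\hat S^j$. The barycentric coordinates of their vertices relative to $S^k$ are eventually constant, so distinct vertices have distinct limits. Thus the $\hat S^j$ form a chain.

Taylor's theorem gives $F_k(\nabla f(z_1^k)-D^kf)=O(\rho_k^2)$. Multiplying by $O_k^T$ and taking the first component, we get $p\nabla f(z^*)=0$. Hence $\gamma=q\nabla f(z^*)\ne0$. With $N_k=\tau_k+\|P_k\|$, Lemma 4.4 gives

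$$f=a_k(X)+P_k(X)+\gamma\tau_kY+o(N_k)\tag{4.3}$$

uniformly for bounded $(X,Y)$. Pass to a subsequence along which $(\gamma\tau_k,P_k)/N_k$ converges to some $(c,P)\ne(0,0)$.

In the affine interpolant of $f$ on $S^{k+j}$, the coefficient of $Y$ is $\tau_kq_kD^{k+j}f=o(N_k)$. So the determinant with rows $(1,X,f)$ at the three vertices is $o(N_k)$. Insert (4.3), divide by $N_k$, and pass to the limit. We conclude that, on the vertices of each $\hat S^j$,

$$cY+P(X)=l_j(X)\tag{4.4}$$

for some affine function $l_j$ of $X$ alone. If the two vertices common to $\hat S^j$ and $\hat S^{j+1}$ have different abscissae, then $l_{j+1}=l_j$.

Suppose that $c\ne0$. By (4.4), two vertices of one triangle cannot have the same abscissa. So all the $l_j$ coincide and the chain lies on a polynomial graph, contrary to Lemma 4.3.

Therefore $c=0$ and $2\le\deg P\le m$. If the $m+1$ vertices of $\hat S^0,\dots,\hat S^{m-2}$ had distinct abscissae, $P-l_0$ would have $m+1$ roots. So two of them have the same abscissa, which means that $\zeta O(1,0)^T=0$ for some $\zeta\in\mathcal K$. Since $c=0$, we also have $\tau_k=o(\|P_k\|)=o(\rho_k^2)$. Hence $\zeta F_k/\rho_k\to0$. ∎

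*Proof of Theorem 4.1.* **Some accumulation point is critical.** Suppose that none is, and let $\zeta_k$ attain the minimum in Lemma 4.5. The vectors $\zeta_k$ and $\zeta_{k+1}M_k$ range over finite sets, and their products with $F_k/\|F_k\|$ both tend to zero. They must therefore be parallel for large $k$. It follows that all the vectors $\zeta_kF_k$ with $k$ large are parallel.

Choose a value $\zeta$ that $\zeta_k$ takes infinitely often, and fix a large $i$ with $\zeta_i=\zeta$. For every later $k$ with $\zeta_k=\zeta$, the matrix $F_kF_i^{-1}\in\Gamma$ has the rational left eigenvector $\zeta$. Its eigenvalues are thus rational. They are integral over $\mathbb Z[\frac12]$ and their product is a unit of that ring, so each has the form $\pm2^n$.

Since $F_kF_i^{-1}\to0$, both exponents are negative when $k$ is large. Both eigenvalues then have 2-adic absolute value greater than 1, contrary to Lemma 4.2.

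**Every accumulation point is critical if the level set contains no segment.** The set $\Omega$ lies in this level set, and it is connected because $\sigma_k\to0$. Suppose that it contains a noncritical point. Since it also contains a critical point, it is not a singleton. Near the noncritical point the level set is a regular $C^2$ arc, and connectedness forces $\Omega$ to contain a subarc. That subarc is not straight, so it contains a noncritical point $z^*$ of nonzero curvature.

Choose orthogonal coordinates in which $\partial_yf(z^*)\ne0$, and write the level curve near $z^*=(x^*,y^*)$ as $y=\eta(x)$. Take a subsequence with $S^k\to z^*$ along which steps $k$ and $k+1$ have fixed coefficients $\delta$ and $\delta'$.

For $j=0,1,2$, the vertices of $S^{k+j}$ lie on the curve where $f$ equals its affine interpolant on that triangle. These interpolants tend to the constant $f(z^*)$. By the implicit function theorem, the curves are graphs near $z^*$ that converge to $\eta$ in $C^2$. So the second divided differences of $y$ with respect to $x$ on the three triangles all tend to $\eta''(x^*)/2\ne0$.

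At step $k$, normalize the abscissae so that the retained vertices are at $\pm1$ and the discarded vertex is at $t$. The new vertex is at $t'=-\delta t$, and its vertical offset from the line through the retained vertices is $-\delta$ times the old offset. The ratio of the new divided difference to the old one is therefore

$$\frac{\delta(1-t^2)}{\delta^2t^2-1}.$$

This ratio must tend to 1. For $\delta=1$ it equals $-1$. For the other coefficients it is a Möbius function of $t^2$ that equals 1 only at $t^2=1/\delta$. Hence

$$\delta\in\{\tfrac12,2\},\qquad t^2\to1/\delta,\qquad t'^2\to\delta.\tag{4.5}$$

The same conclusions apply to step $k+1$. Pass to a subsequence along which $t'$ converges and step $k+1$ always discards the same one of the three vertices.

If it discards the new vertex, then (4.5) gives $\delta'=1/\delta$. The step then restores the vertex discarded at step $k$, which is impossible in a chain.

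Otherwise we may assume by symmetry that it discards the vertex at $-1$. The normalized position of that vertex is $(3+t')/(1-t')$, which tends to one of $-5\pm4\sqrt2$ and $7\pm4\sqrt2$. The squares of these numbers are irrational, contradicting (4.5) for step $k+1$. ∎

## REFERENCES

[1] L. CAO, W. HU, AND J. WANG, *Complexity analysis of the regular simplicial search method with reflection and shrinking steps for derivative-free optimization*, arXiv:2508.16561, 2025.

[2] A. GALÁNTAI, *Convergence of the Nelder-Mead method*, Numer. Algorithms, 90 (2022), pp. 1043–1072.

[3] C. T. KELLEY, *Detection and remediation of stagnation in the Nelder-Mead algorithm using a sufficient decrease condition*, SIAM J. Optim., 10 (1999), pp. 43–55. Theorem numbers refer to the version of April 20, 1997.

[4] J. C. LAGARIAS, B. POONEN, AND M. H. WRIGHT, *Convergence of the restricted Nelder-Mead algorithm in two dimensions*, SIAM J. Optim., 22 (2012), pp. 501–532.

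[5] J. C. LAGARIAS, J. A. REEDS, M. H. WRIGHT, AND P. E. WRIGHT, *Convergence properties of the Nelder-Mead simplex method in low dimensions*, SIAM J. Optim., 9 (1998), pp. 112–147.

[6] S. LANG, *Integral points on curves*, Publ. Math. IHÉS, 6 (1960), pp. 27–43.

[7] K. I. M. MCKINNON, *Convergence of the Nelder-Mead simplex method to a nonstationary point*, SIAM J. Optim., 9 (1998), pp. 148–158.

[8] J. A. NELDER AND R. MEAD, *A simplex method for function minimization*, Comput. J., 7 (1965), pp. 308–313.

[9] S. ŚWIERCZKOWSKI, *On chains of regular tetrahedra*, Colloq. Math., 7 (1959), pp. 9–10.

[10] P. TSENG, *Fortified-descent simplicial search method: a general approach*, SIAM J. Optim., 10 (1999), pp. 269–288.
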